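# A Short Proof of Spectral Universality for General Spiked Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Xiang and Zhang concerns asymmetric rank-one spiked tensors whose noise has a finite fourth moment. It states that the block contraction along an informative stationary branch has the same limiting spectral distribution as under Gaussian noise. We give a short, elementary proof of a stronger statement. Finite variance suffices, and almost surely the convergence holds for all unit contraction vectors at once. No branch has to be selected or differentiated.

We also examine the formulas for the singular value and the alignments that they derive from this theorem. An example shows that their branch assumptions do not imply these formulas. We prove the formulas for large constant signal-to-noise ratio under a norm condition on the noise contraction.

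## 1 Introduction

The spiked tensor model [11] is a basic model for recovering low-rank structure from noisy multi-way data. Goulart et al. [5] and Seddik et al. [14] studied its Gaussian version by contracting the tensor along its own singular vectors, which produces a random matrix. Xiang and Zhang [17] carried this approach to non-Gaussian noise. The difficulty is that the contraction vectors depend on the noise.

Fix $d\ge3$, let $N=n_1+\dots+n_d\to\infty$, and assume $n_k/N\to c_k\in(0,1)$. The model is
$$
T=\beta\,x^1\otimes\cdots\otimes x^d+N^{-1/2}W. \tag{1.1}
$$
The $x^k\in\mathbb R^{n_k}$ are deterministic unit vectors. The entries of $W$ are i.i.d. with a fixed law of mean zero and variance one. Tensors of different sizes may be coupled arbitrarily.

A best rank-one approximation $\lambda\,u^1\otimes\cdots\otimes u^d$ of $T$ satisfies
$$
T(u^1,\dots,u^{k-1},\cdot,u^{k+1},\dots,u^d)=\lambda u^k,\qquad \|u^k\|=1,\qquad k\in[d]. \tag{1.2}
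$$
We call any solution with $\lambda>0$ a *stationary point*. The matrix of interest is $\Phi_d(T,u)$. Its diagonal blocks vanish, and its $(k,l)$ block is $T$ contracted with all the $u^j$, $j\ne k,l$.

### 1.1 Main Contributions

The main result of [17] is its Theorem 5.2, or Theorem 4.2 when $d=3$. It assumes a finite fourth moment and an informative stationary branch $(\lambda_*,u_*)$. It states that the empirical spectral measure of $\Phi_d(T,u_*)$ converges almost surely to the law $\nu$ whose Stieltjes transform $g$ solves
$$
g=\sum_{k=1}^d g_k,\qquad g_k^2-(g+z)g_k-c_k=0,\qquad \Im g>0\ \text{ for }\Im z>0. \tag{1.3}
$$

Theorem 4.1 below proves this for every $d\ge3$, with neither assumption. We prove convergence simultaneously for all unit vectors, so it does not matter how $u_*$ depends on $W$. This removes the derivatives of singular vectors, the cross terms and the index counting that occupy most of [17]. The whole proof is Lemmas 2.1 and 2.2 and Appendix A. It uses no limit theorem from random matrix theory, no operator norm bound, no truncation, and no concentration inequality other than Markov's.

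As a consequence of their theorem, Xiang and Zhang state [17, Theorems 4.3 and 5.3] that, above a threshold $\beta_s$,
$$
\lambda_*\to\lambda^\infty,\qquad |\langle u_*^k,x^k\rangle|\to q_k(\lambda^\infty),\qquad f(\lambda^\infty,\beta)=0, \tag{1.4}
$$
where
$$
q_k(z)=\sqrt{1-g_k(z)^2/c_k},\qquad f(z,\beta)=z+g(z)-\beta\prod_kq_k(z).
$$
This consequence is false under the stated assumptions (Proposition 3.1). Theorem 4.3 is a corrected version. It requires $\beta$ to exceed a constant and gives convergence in probability. We do not identify the sharp threshold.

### 1.2 Related work

The system (1.3) and the formulas (1.4) are due to Seddik et al. [14]. Contractions of non-Gaussian tensors along deterministic vectors were studied by Au and Garza-Vargas [1] and by Liu et al. [10].

The closest precedent for our strategy is Subag's work on Gaussian spherical spin glasses [15], where a net controls the Hessian spectrum at all points at once. Ho [7] treats disorder that satisfies a log-Sobolev inequality. Under a moment assumption alone, two inputs of such an argument are missing: strong concentration at each point, and a bounded tensor norm for moving between points. Lemmas A.2 and A.1 replace them.

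Lemma A.1 adapts to multilinear maps the PAC-Bayesian counting argument of Oliveira and Rico [12], which builds on work of Catoni. Lemma A.2 combines the approximate integration by parts of [8] with the device of bounding the logarithmic derivative of a moment generating function, as in Chatterjee [4]. Lemma 2.1 is a form of the standard rank and Frobenius perturbation bounds [2]. Uniqueness for (1.3) is known [6], and we include a direct proof.

The local construction in Appendix B is related to the fixed-point argument in [17, Section 3]. The example in Appendix C perturbs a known stationary point of an orthogonally decomposable tensor [13].

### 1.3 Organization

Section 2 collects notation and tools, and Section 3 discusses assumptions on stationary points. Section 4 states the results, Section 5 outlines the main proof, and Section 6 concludes. The appendices contain the full proofs.

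## 2 Preliminaries

### 2.1 Notation

We write $a=(a^1,\dots,a^d)\in\mathbb R^N=\bigoplus_k\mathbb R^{n_k}$. The projection onto the $k$-th block is $P_k$, and $\mathcal S$ is the product of the $d$ unit spheres. A tensor $S$ is identified with the polynomial
$$
S(a)=\sum_\alpha S_\alpha\, a^1_{\alpha_1}\cdots a^d_{\alpha_d}.
$$
Its norm is $\|S\|=\max_{a\in\mathcal S}|S(a)|$. The standard basis tensors are $e_\alpha$, and $\|\cdot\|_F$ is the Frobenius norm. Constants $C,c$ do not depend on $N$.

### 2.2 The contraction operator

The matrix $\Phi_d(S,a)$ is the Hessian of $S$ at $a$, and (1.2) reads $\nabla T(u)=\lambda u$. For $a\in\mathcal S$ we have $\|\Phi_d(S,a)\|\le d\|S\|$. Put
$$
M(a)=N^{-1/2}\Phi_d(W,a),\qquad Q=(M(a)-z)^{-1},\qquad G_k(a,z)=N^{-1}\operatorname{tr}(P_kQ).
$$

**Lemma 2.1.** *Let $A,B$ be real symmetric $N\times N$ matrices with $A-B=R+E$ and $\operatorname{rank}R\le r$. If $\Im z\ge1$, then*
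$$
\bigl|\operatorname{tr}P_k[(A-z)^{-1}-(B-z)^{-1}]\bigr|\le2r+\sqrt N\,\|E\|_F .
$$

*Proof.* The difference of resolvents is $X=-(A-z)^{-1}(R+E)(B-z)^{-1}$, and $\|X\|\le2$. Let $\Pi$ be the orthogonal projection onto the range of $(A-z)^{-1}R$. Then $\Pi X$ has rank at most $r$ and norm at most $2$, while $\|(I-\Pi)X\|_F\le\|E\|_F$. ∎

### 2.3 Integration by parts

**Lemma 2.2.** *If $\xi$ has mean zero and variance one, and $h'$ is bounded and continuous, then*
$$
|\mathbb E\,\xi h(\xi)-\mathbb E\,h'(\xi)|\le\mathbb E\Bigl[(1+\xi^2)\sup_{|s|\le|\xi|}|h'(s)-h'(0)|\Bigr].
$$

*Proof.* The difference is the expectation of $\xi\int_0^\xi(h'(s)-h'(0))\,ds-(h'(\xi)-h'(0))$. ∎

### 2.4 Tensor norm control

The next result is not used for the main theorem.

**Lemma 2.3** (Boedihardjo [3, Corollary 1.6]). *Let $X$ be an order-$d$ tensor with sides at most $N$. Suppose its entries are independent, centered, bounded by $\tau$, and of variance at most $\sigma^2$. Then, with universal constants,*
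$$
\mathbb E\|X\|\le4d^{3/2}\sigma\sqrt N+Cd^3\tau\log^2N,\qquad \mathbb P(\|X\|\ge\mathbb E\|X\|+t)\le Ce^{-ct^2/\tau^2}.
$$

Set $\kappa=5d^{3/2}$. If $\sigma>0$ is fixed and $\tau=O(N^{1/4})$, it follows that $\|X\|\le\kappa\sigma\sqrt N$ outside an event of probability $O(e^{-c\sqrt N})$.

## 3 Informative stationary branches

The hypotheses in this section matter only for (1.4). The first combines the two branch assumptions of [17].

**Assumption 1.** The stationary points $(\lambda_*,u_*)$ satisfy the following.

1. For large $N$, $\lambda_*$ is not an eigenvalue of $\Phi_d(T,u_*)$.
2. A deterministic compact set $K_\nu$ contains the spectrum of $\Phi_d(T,u_*)$ with probability tending to one, and $\liminf\operatorname{dist}(\lambda_*,K_\nu)>0$.
3. The alignments $|\langle u_*^k,x^k\rangle|$ have positive lower limits.
4. The value $\lambda_*$ and the alignments converge in probability to constants.

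**Proposition 3.1.** *Let $d=3$ and $n_1=n_2=n_3$. For every sufficiently large $\beta$ there are a noise law with finite fourth moment, a sequence of dimensions and spikes, and stationary points satisfying Assumption 1, for which*
$$
\lim\lambda_*=\beta/\sqrt2+O(1),\qquad \lim|\langle u_*^k,x^k\rangle|=1/\sqrt2+O(1/\beta).
$$
*The implied constants are absolute.*

*Proof.* See Appendix C.

Since $q_k(z)=1-O(z^{-2})$, these limits violate (1.4), which [17] asserts in this setting for all $\beta>2/\sqrt3$. The points constructed are saddles created by one large noise entry. The next hypothesis excludes them.

**Assumption 2.** There is a constant $K$ such that, with probability tending to one:

1. $\|M(u_*)\|\le\min(K,\lambda_*)$;
2. $\|M(a)\|\le K$ whenever $a^k\in\{u_*^k,x^k\}$ for every $k$.

For sub-Gaussian noise, $\|W\|=O(\sqrt N)$ with probability tending to one [16]. In that case the best rank-one approximation itself satisfies Assumption 2 for large $\beta$, with $K$ independent of $\beta$.

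## 4 The asymmetric spiked tensor model of arbitrary order

### 4.1 The limiting spectral measure

**Theorem 4.1.** *For each $z$ with $\Im z>0$, the system (1.3) has a unique solution. Each $g_k$ is the Stieltjes transform of a positive measure $\nu_k$ of mass $c_k$. Put $\nu=\sum_k\nu_k$.*

*Almost surely, the following holds for every sequence $a_N\in\mathcal S$ and every $\beta$. For all $k$ and $\Im z>0$ we have $G_k(a_N,z)\to g_k(z)$, and the empirical spectral measures of $M(a_N)$ and $\Phi_d(T,a_N)$ converge weakly to $\nu$.*

*Proof.* See Appendix A.

Taking $a_N=u_*$ gives [17, Theorems 4.2 and 5.2]. Taking $a_N$ deterministic gives [17, Theorems 4.1 and 5.1].

**Corollary 4.2.** *If all $c_k=1/d$, then $\nu$ is the semicircle law of variance $(d-1)/d$.*

*Proof.* Uniqueness forces $g_k=g/d$, so $\frac{d-1}{d}g^2+zg+1=0$. ∎

**Remark.** The proof needs only independent centered entries of variance one whose squares are uniformly integrable. It therefore covers laws that vary with $N$ and have bounded fourth moments. It also covers any signal of rank $r=o(N)$, since such a signal changes $\Phi_d$ by rank at most $dr$.

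### 4.2 Asymptotic singular value and alignments

Theorem 4.1 and Lemma 2.3, applied to bounded noise, show that each $\nu_k$ is supported in $[-d\kappa,d\kappa]$. Hence, for real $z\ge2d\kappa$,
$$
|g_k(z)|\le2c_k/z,\qquad |g_k'(z)|\le4c_k/z^2. \tag{4.1}
$$

**Theorem 4.3.** *There is $\beta_0=\beta_0(d,K)$ such that, for $\beta\ge\beta_0$, the function $f(\cdot,\beta)$ has a unique zero $\lambda^\infty$ in $[\beta/2,\infty)$. Every sequence of stationary points satisfying Assumption 2 then obeys (1.4) in probability.*

*Part 2 of Assumption 2 can be omitted if $d=3$ and the noise has a finite fourth moment. It can be omitted for any $d$ if $\|x\|_4=O(N^{-1/4})$.*

*Proof.* See Appendix B.

## 5 Proof Sketch for the Main Theorem

Write (1.3) as $c_k+zg_k+g_k\sum_{l\ne k}g_l=0$, and define its finite-$N$ error
$$
D_k(a,z)=\frac{n_k}N+zG_k+G_k\sum_{l\ne k}G_l. \tag{5.1}
$$
The goal is to show that $\sup_{a\in\mathcal S}|D_k(a,z)|\to0$.

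**Step 1: Continuity in $a$.** The norm of $M(a)$ need not be bounded. However, for every $a$, all but $\delta N$ rows of each block are bounded. By multilinearity, $M(a)-M(b)$ is then a matrix of small rank plus one of small Frobenius norm when $a$ is near $b$. So it suffices to consider a net of $e^{O(N)}$ points.

**Step 2: One fixed $a$.** We run the usual resolvent computation with an exponential weight. Changing one noise entry changes $M(a)$ by rank at most $d$, so it changes the weight by a bounded factor, however large the entry is. This gives $\mathbb P(|D_k|>\delta)\le e^{-AN}$ for every constant $A$.

**Step 3: Conclusion.** A union bound over the net and uniqueness for (1.3) finish the proof.

## 6 Concluding Remarks

The limiting spectrum is the same for all unit contraction vectors, so it requires no knowledge of the optimization landscape. The singular value and the alignments do depend on which stationary point is chosen. We have not proved (1.4) down to the threshold predicted in [14], and we make no claim below it. We also leave open whether a branch satisfying Assumption 2 always exists under a fourth moment alone.

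## References

1. B. Au and J. Garza-Vargas. Spectral asymptotics for contracted tensor ensembles. *Electron. J. Probab.* 28, 2023.
2. Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.
3. M. T. Boedihardjo. Injective norm of random tensors with independent entries. arXiv:2412.21193.
4. S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138, 2007.
5. J. H. de M. Goulart, R. Couillet and P. Comon. A random matrix perspective on random tensors. *J. Mach. Learn. Res.* 23, 2022.
6. J. W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*, 2007.
7. F.-H. Ho. Hessian descent for spherical spin glasses with uniform log-Sobolev disorder. arXiv:2504.10625.
8. A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37, 1996.
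9. R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 2005.
10. R. Liu et al. Alignment and matching tests for high-dimensional tensor signals via tensor contraction. arXiv:2411.01732.
11. A. Montanari and E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
12. R. I. Oliveira and Z. F. Rico. Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. arXiv:2209.13485.
13. E. Robeva and A. Seigal. Singular vectors of orthogonally decomposable tensors. *Linear Multilinear Algebra* 65, 2017.
14. M. E. A. Seddik, M. Guillaud and R. Couillet. When random tensors meet random matrices. *Ann. Appl. Probab.* 34, 2024.
15. E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.* 74, 2021.
16. R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870.
17. Y. Xiang and Z. Zhang. Universality of general spiked tensor models. arXiv preprint, February 2026.

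# Appendix

## A Proof of Theorem 4.1

### A.1 Few rows are large

**Lemma A.1.** *Let $I\subset[d]$ and $n\le N$. Let $Y_1,\dots,Y_n$ be independent random maps into a Euclidean space, each a multilinear function of $(a^k)_{k\in I}$, with $\mathbb E\|Y_i(a)\|^2\le1$ for $a\in\mathcal S$. For every $\delta>0$ there is $L=L(d,\delta)\ge1$ such that, with probability at least $1-e^{-N}$,*
$$
B(a):=\#\{i:\|Y_i(a)\|>L\}\le\delta N\qquad\text{for all }a\in\mathcal S .
$$

*Proof.* Put $s=3\cdot2^d/\delta$ and $L^2=4^de^s$. Let $\xi^1,\dots,\xi^d$ be uniform in the unit balls of $\mathbb R^{n_1},\dots,\mathbb R^{n_d}$, independent of each other and of the $Y_i$.

Replace $a^k$ by $a^k+\xi^k$, one $k$ at a time. Each $\xi^k$ is symmetric, and $\max(\|p+q\|,\|p-q\|)\ge\|p\|$ for all vectors $p,q$. So at each step $\|Y_i\|$ does not decrease, with conditional probability at least $1/2$. Hence
$$
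\mathbb E_\xi B(a+\xi)\ge2^{-d}B(a).
$$
The unit ball around $a^k$ lies in the ball of radius $2$ around the origin. The law of $a+\xi$ is therefore at most $2^N$ times the law of $2\xi$. By Jensen's inequality,
$$
\sup_{a\in\mathcal S}e^{s2^{-d}B(a)}\le\sup_{a\in\mathcal S}\mathbb E_\xi e^{sB(a+\xi)}\le2^N\,\mathbb E_\xi e^{sB(2\xi)} .
$$
For fixed $\xi$, the events $\|Y_i(2\xi)\|>L$ are independent and have probability at most $4^d/L^2=e^{-s}$. The right side thus has expectation at most $4^N$. By Markov's inequality, the failure probability is at most $4^Ne^{-3N}\le e^{-N}$. ∎

### A.2 The self-consistent equation in a fixed direction

**Lemma A.2.** *Fix $\delta,A>0$ and $z$ with $\Im z\ge1$. For all large $N$,*
$$
\sup_{a\in\mathcal S}\mathbb P(|D_k(a,z)|>\delta)\le e^{-AN}.
$$

*Proof.* Fix $\theta\in\{\pm1,\pm i\}$ and put $X=N\Re(\theta D_k)$ and $H=e^{tX}$. We show that
$$
\mathbb E[ND_kH]=o(N)\,\mathbb EH, \tag{A.1}
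$$
uniformly in $a$ and in bounded $t\ge0$. This gives $\frac{d}{dt}\log\mathbb Ee^{tX}=o(N)$, so $\mathbb P(X>\delta N/2)\le e^{o(N)-t\delta N/2}$. Taking $t$ large and summing over $\theta$ then proves the lemma.

**Step 1: The effect of one entry.** Write $M=\sum_\alpha W_\alpha A_\alpha$, where $A_\alpha=N^{-1/2}\Phi_d(e_\alpha,a)$, and let $b_\alpha=\|A_\alpha\|_F$. The matrix $A_\alpha$ is supported on a $d\times d$ submatrix, and its entries are at most $N^{-1/2}$ in absolute value. Thus
$$
\operatorname{rank}A_\alpha\le d,\qquad b_\alpha\le d/\sqrt N,\qquad\sum_\alpha b_\alpha^2=\mathbb E\|M\|_F^2\le N .
$$
Let $F_\alpha=\operatorname{tr}(P_kA_\alpha Q)$ and $\partial_\alpha=\partial/\partial W_\alpha$. Since $\partial_\alpha Q=-QA_\alpha Q$ and $\|Q\|\le1$, we have $N|\partial_\alpha^jG_l|\le Cb_\alpha^j$ for $j=1,2$, and
$$
|\partial_\alpha^jF_\alpha|\le Cb_\alpha^{j+1},\qquad|\partial_\alpha^jH|\le Cb_\alpha^jH\qquad(j=0,1,2).
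$$
By Lemma 2.1, any change of $W_\alpha$ moves each $G_l$ by at most $2d/N$. It therefore changes $H$ by a bounded factor.

**Step 2: Integration by parts.** Regard $h=F_\alpha H$ as a function of $W_\alpha$ alone, and let $\mathbb E_\alpha$ average over that entry. The bounds on $h'$ and $h''$ from Step 1 give
$$
|h'(s)-h'(0)|\le Cb_\alpha^2\min(1,|s|/\sqrt N)\,\mathbb E_\alpha H .
$$
By dominated convergence, $\mathbb E[(1+W_\alpha^2)\min(1,|W_\alpha|/\sqrt N)]\to0$. The identity $MQ=I+zQ$ gives $\sum_\alpha W_\alpha F_\alpha=n_k+zNG_k$. Summing Lemma 2.2 over $\alpha$, we obtain
$$
\mathbb E[(n_k+zNG_k)H]=\mathbb E\Bigl[H\sum_\alpha\partial_\alpha F_\alpha\Bigr]+\mathbb E\sum_\alpha F_\alpha\,\partial_\alpha H+o(N)\,\mathbb EH. \tag{A.2}
$$

**Step 3: The two sums.** Contraction with unit vectors does not increase the Frobenius norm. So the linear map $W\mapsto M$ has norm at most $d/\sqrt N$ between Frobenius norms, and so does its adjoint. Hence $\sum_\alpha|F_\alpha|^2\le d^2\|QP_k\|_F^2/N\le d^2$. By Cauchy–Schwarz,
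$$
\Bigl|\sum_\alpha F_\alpha\,\partial_\alpha H\Bigr|\le C\sqrt N\,H .
$$

Next, $-\sum_\alpha\partial_\alpha F_\alpha=\sum_\alpha\operatorname{tr}(P_kA_\alpha QA_\alpha Q)$. For fixed $Q$, this is a quadratic form summed over the orthonormal basis $(e_\alpha)$, so any orthonormal basis gives the same value. Use the product of orthonormal bases of the $\mathbb R^{n_l}$ whose first vectors are the $a^l$. There are three cases.

- If three or more coordinates of $\alpha$ differ from $1$, then $A_\alpha=0$.
- If exactly two differ from $1$, then $A_\alpha=N^{-1/2}(e_ie_j^\top+e_je_i^\top)$, where $e_i,e_j$ are the two corresponding basis vectors, in different blocks. All but $O(N)$ pairs from different blocks arise in this way.
- The remaining indices number at most $N$, and each contributes $O(1/N)$.

Since $\sum_{i,j}|Q_{ij}|^2\le N$, it follows that
$$
-\sum_\alpha\partial_\alpha F_\alpha=\frac1N\sum_{\substack{i\in\text{block }k\\ j\notin\text{block }k}}(Q_{ii}Q_{jj}+Q_{ij}^2)+O(1)=NG_k\sum_{l\ne k}G_l+O(1).
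$$
Inserting the two estimates in (A.2) proves (A.1). ∎

### A.3 Conclusion

**Step 1: Uniformity.** Fix $\delta>0$ and $z$ with $\Im z\ge1$. The rows of the $(k,l)$ block of $M(a)$ are independent multilinear functions of $(a^j)_{j\ne k,l}$, with mean squared norm $n_l/N\le1$. With probability at least $1-d^2e^{-N}$, the conclusion of Lemma A.1 holds for every block.

On this event, let $a,b\in\mathcal S$ satisfy $\max_j\|a^j-b^j\|\le\varepsilon:=\delta/L$. Change one vector at a time and normalize the differences. This writes $M(a)-M(b)$ as a sum of at most $d^3$ terms. Each term is one block of some $M(a')$, $a'\in\mathcal S$, times a scalar in $[0,\varepsilon]$. Its large rows form a matrix of rank at most $\delta N$, and its other rows have Frobenius norm at most $\delta\sqrt N$. Lemma 2.1 gives
$$
|G_k(a,z)-G_k(b,z)|\le3d^3\delta,\qquad\text{so}\qquad|D_k(a,z)-D_k(b,z)|\le C(d,z)\,\delta .
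$$
The set $\mathcal S$ has an $\varepsilon$-net for this distance with at most $(1+2/\varepsilon)^N$ points. Apply Lemma A.2 on the net with $A=1+\log(1+2/\varepsilon)$. By Borel–Cantelli, and since $\delta$ is arbitrary, almost surely
$$
\sup_{a\in\mathcal S}|D_k(a,z)|\to0 \tag{A.3}
$$
for all $k$ and all $z$ in a countable dense subset of $\{\Im z\ge1\}$.

**Step 2: Uniqueness.** A solution of (1.3) satisfies $\Im(g+z)=(1+c_k/|g_k|^2)\,\Im g_k$, so $\Im g_k>0$. It also satisfies $-c_k/g_k=z+\sum_{l\ne k}g_l$, whence
$$
\sum_{l\ne k}\Im g_l<c_k\,\Im g_k/|g_k|^2 .
$$
Let $(\tilde g_k)$ be another solution. Put $w_k=(\Im g_k\,\Im\tilde g_k)^{1/2}$ and $\rho=\max_k|g_k-\tilde g_k|/w_k$. If $\rho>0$, subtracting the equations and using Cauchy–Schwarz gives, for every $k$,
$$
|g_k-\tilde g_k|=\frac{|g_k\tilde g_k|}{c_k}\Bigl|\sum_{l\ne k}(g_l-\tilde g_l)\Bigr|\le\rho\,\frac{|g_k\tilde g_k|}{c_k}\sum_{l\ne k}w_l<\rho\,w_k .
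$$
This contradicts the definition of $\rho$.

**Step 3: The limit.** Fix an outcome satisfying (A.3) and any sequence $a_N\in\mathcal S$. Each $G_k(a_N,\cdot)$ is the Stieltjes transform of a positive measure of mass $n_k/N$. These measures sum to the empirical spectral measure of $M(a_N)$.

By Helly's theorem, every subsequence has a further subsequence along which they converge vaguely, say to $\nu_k$. By (A.3) and analyticity, the transforms $g_k$ of the $\nu_k$ satisfy $c_k+zg_k+g_k\sum_{l\ne k}g_l=0$ on the upper half-plane. Letting $z\to i\infty$ gives $\nu_k(\mathbb R)=c_k$. So the convergence is weak and (1.3) holds. By Step 2, the limit does not depend on the subsequence, on $(a_N)$, or on the outcome.

Finally, the range of $\Phi_d(T,a)-M(a)$ lies in the span of $x^1,\dots,x^d$. By Lemma 2.1, $\Phi_d(T,a_N)$ has the same limiting measure. This completes the proof of Theorem 4.1. ∎

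## B Proof of Theorem 4.3

### B.1 A local solution

Suppose $v\ne0$ solves $v=\nabla S(v)$ with $S=T/\beta$. All the $v^k$ have the same norm $\rho$, because $\|v^k\|^2=S(v)$. Such solutions correspond to stationary points through
$$
u=v/\rho,\qquad\lambda=\beta\rho^{2-d},\qquad\Phi_d(T,u)=\lambda\,\Phi_d(S,v). \tag{B.1}
$$

**Lemma B.1.** *Suppose $\|S_0\|\le1$, $v_0=\nabla S_0(v_0)$ and $\max_k\|v_0^k\|\le2$. Suppose also that $J_0=(I-\Phi_d(S_0,v_0))^{-1}$ has norm at most $1$. There are $r,\varepsilon_0\in(0,1/2)$, depending only on $d$, with the following property.*

*If $\|S-S_0\|\le\varepsilon_0$, then $v=\nabla S(v)$ has a unique solution $v(S)$ within distance $r$ of $v_0$. It is smooth and $C(d)$-Lipschitz in $S$. Every $w$ within distance $r$ of $v_0$ satisfies*
$$
\|(I-\Phi_d(S,w))^{-1}\|\le2,\qquad\|w-v(S)\|\le2\|w-\nabla S(w)\|. \tag{B.2}
$$

*Proof.* The map $w\mapsto w-J_0(w-\nabla S(w))$ has derivative $J_0(\Phi_d(S,w)-\Phi_d(S_0,v_0))$. For small $r$ and then small $\varepsilon_0$, this has norm at most $C(r+\varepsilon_0)\le1/2$, and the map moves $v_0$ by at most $C\varepsilon_0\le r/2$. The contraction principle and a Neumann series give $v(S)$ and (B.2). Taking $w=v(S')$ gives the Lipschitz bound. Smoothness follows from the implicit function theorem. ∎

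In the rest of this appendix, $S_0=x^1\otimes\cdots\otimes x^d$ and $v_0=x$. The lemma applies because $\Phi_d(S_0,x)$ has eigenvalues $d-1$, $-1$ and $0$.

### B.2 Bounded Lipschitz functions of Gaussian noise

Let $V_\alpha=\varphi(\Gamma_\alpha)$ have mean zero and variance one, where the $\Gamma_\alpha$ are independent standard Gaussians and $\varphi$ is bounded and Lipschitz. For large $\beta$ put
$$
S=S_0+\frac{V}{\beta\sqrt N}\,\min\Bigl(1,\frac{2\kappa\sqrt N}{\|V\|}\Bigr),\qquad v=v(S).
$$
The minimum equals $1$ on $\Omega=\{\|V\|\le\kappa\sqrt N\}$, and $\mathbb P(\Omega^c)=O(e^{-c\sqrt N})$. Define $\rho,\hat u,\hat\lambda$ by (B.1), and let $\hat m_k=\langle\hat u^k,x^k\rangle$. Then $\|\hat u-x\|=O(1/\beta)$ and $\hat\lambda=\beta+O(1)$.

Write $\|w\|_{[\delta]}$ for the largest Euclidean norm of $w$ on at most $\delta N$ coordinates.

**Lemma B.2.** *For $\beta\ge\beta_0(d)$, the function $f(\cdot,\beta)$ has a unique zero $\lambda^\infty$ in $[\beta/2,\infty)$, and $(\hat\lambda,\hat u)$ obeys (1.4) in probability. Moreover,*
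$$
\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb E\|\hat u^k-\hat m_kx^k\|_{[\delta]}=0. \tag{B.3}
$$

*Proof.* **Step 1: Concentration.** The rescaling of $V$ above is $2$-Lipschitz for $\|\cdot\|$, and $\|\cdot\|\le\|\cdot\|_F$. So $v$ is an $O(N^{-1/2})$-Lipschitz function of $\Gamma$. By Gaussian concentration, $\rho$ and $\langle y,\hat u^k\rangle$ are within $O(N^{-1/2})$ of their means in $L^4$, uniformly over deterministic unit vectors $y$.

**Step 2: Integration by parts.** We treat two cases together. In the first, $\tilde v$ is $v$ with $v^k$ replaced by $y$, and $\mathcal I=[d]\setminus\{k\}$. In the second, $\tilde v=v$ and $\mathcal I=[d]$. Put
$$
J=(I-\Phi_d(S,v))^{-1},\qquad p_\alpha=\|\nabla e_\alpha(v)\|+\|\nabla e_\alpha(\tilde v)\|.
$$
Then $p_\alpha\le C$ and $\sum_\alpha p_\alpha^2\le CN$. Where $\|V\|<2\kappa\sqrt N$, differentiation in $V_\alpha$ gives $\partial_\alpha v=J\,\nabla e_\alpha(v)/(\beta\sqrt N)$. Hence $\|\partial_\alpha J\|\le C/\sqrt N$, and
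$$
\|\partial_\alpha v\|+|\partial_\alpha p_\alpha|\le\frac{Cp_\alpha}{\sqrt N},\qquad\|\partial_\alpha^2v\|\le\frac{Cp_\alpha}N,\qquad|\partial_\alpha^2e_\alpha(\tilde v)|\le\frac{Cp_\alpha^2}N .
$$
In particular, $p_\alpha$ changes by a bounded factor as $V_\alpha$ ranges over $[-\|\varphi\|_\infty,\|\varphi\|_\infty]$.

Apply Lemma 2.2 to each term of $V(\tilde v)=\sum_\alpha V_\alpha e_\alpha(\tilde v)$, conditionally on the other entries, on the event $\|V-V_\alpha e_\alpha\|\le\frac32\kappa\sqrt N$. The errors sum to $O(1)$. These events contain $\Omega$ for large $N$, and replacing them by $\Omega$ costs $o(1)$. Thus
$$
\frac{\mathbb E[1_\Omega V(\tilde v)]}{\sqrt N}=\frac1{\beta N}\sum_{l\in\mathcal I}\mathbb E[1_\Omega\operatorname{tr}(P_lJ\Lambda)]+o(1),\qquad\Lambda=\sum_\alpha\nabla e_\alpha(v)\,\nabla e_\alpha(\tilde v)^\top. \tag{B.4}
$$

**Step 3: Evaluation.** The $(l,l)$ block of $\Lambda$ is $\prod_{j\ne l}\langle v^j,\tilde v^j\rangle$ times the identity. Its other blocks have rank at most one and bounded norm.

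On $\Omega$, (B.1) shows that $-J/\hat\lambda$ is the resolvent at $\hat\lambda$ of a rank-$d$ perturbation of $N^{-1/2}\Phi_d(V,\hat u)$. The latter matrix has norm at most $d\kappa$, while $\hat\lambda\in[\beta/2,2\beta]$. Theorem 4.1 therefore gives
$$
N^{-1}\operatorname{tr}(P_lJ)+\hat\lambda\,g_l(\hat\lambda)\to0 .
$$
Evaluate the left side of (B.4) by stationarity. A factor $\rho^{d-1}$ appears on both sides in the first case, and $\rho^d$ in the second. By Step 1, we obtain in probability
$$
(\hat\lambda+g-g_k)\langle y,\hat u^k\rangle-\beta\langle y,x^k\rangle\prod_{l\ne k}\hat m_l\to0,\qquad\hat\lambda+g-\beta\prod_l\hat m_l\to0, \tag{B.5}
$$
with $g$ and $g_k$ evaluated at $\hat\lambda$.

Take $y=x^k$ and use $\hat\lambda+g-g_k=-c_k/g_k$. Then (B.5) gives $\hat m_k-q_k(\hat\lambda)\to0$ and $f(\hat\lambda,\beta)\to0$. By (4.1), $\partial_zf\ge1/2$ on $[\beta/2,\infty)$ for large $\beta$. This proves the first assertion.

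Next take $y\perp x^k$, pointing along the projection of $\mathbb E\hat u^k$. Then (B.5) and Step 1 show that $\hat u^k-\hat m_kx^k$ and $\hat u^k-\mathbb E\hat u^k$ differ by $o(1)$ in expected norm. Step 1 also gives $\mathbb E\|\hat u^k-\mathbb E\hat u^k\|_4^4\le C/N$. Since $\|w\|_{[\delta]}\le(\delta N)^{1/4}\|w\|_4$, (B.3) follows. ∎

### B.3 General noise

Write $(\lambda,u)=(\lambda_*,u_*)$ and $m_k=\langle u^k,x^k\rangle$. We work on events of probability tending to one. Constants now depend only on $d$ and $K$.

**Step 1: The point is near the spike.** Put $\xi=N^{-1/2}\nabla W(u)=M(u)u/(d-1)$. Then $\|\xi\|\le\frac{\sqrt3}2\min(K,\lambda)$, and (1.2) reads
$$
\lambda u^k=\beta\Bigl(\prod_{l\ne k}m_l\Bigr)x^k+\xi^k .
$$
Hence $\lambda\sqrt{1-m_k^2}\le\|\xi\|$ and $|\lambda-\beta\prod_lm_l|\le K$. The first bound gives $|m_k|\ge1/2$. For large $\beta$, the second then gives $\prod_lm_l>0$ and $\lambda\ge2^{-d-1}\beta$.

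After an even number of sign changes, all $m_k$ are positive. The same two bounds now yield $\|u-x\|\le C/\beta$ and $|\lambda-\beta|\le C$. So $w=(\beta/\lambda)^{1/(d-2)}u$ is within distance $r$ of $x$ and solves $w=\nabla T(w)/\beta$.

**Step 2: Approximation of the noise.** Fix $\varepsilon>0$. Enlarging the probability space, write $W_\alpha=\psi(\Gamma_\alpha)$. Choose $V$ as in Section B.2 with $\mathbb E(W_\alpha-V_\alpha)^2\le\varepsilon^2$, and put $\Delta=(W-V)/\sqrt N$. We have $\mathbb E\|\nabla\Delta(x)\|^2\le\varepsilon^2$. By (B.3), we can choose $\delta$ so that
$$
Z=\varepsilon+\|\nabla\Delta(x)\|+\sum_l\|\hat u^l-\hat m_lx^l\|_{[\delta]}\qquad\text{satisfies}\qquad\limsup\mathbb EZ\le3\varepsilon .
$$
Split $W_\alpha-V_\alpha$ into a bounded centered part of variance at most $4\varepsilon^2$ and a remainder of variance at most $\varepsilon^2/L(d,\delta)^2$. Apply Lemma 2.3 to the first part. Apply Lemma A.1 to the slices of the second, scaled by $L/\varepsilon$ and viewed as scalar multilinear forms. It follows that, for all $a\in\mathcal S$ and all $l$, the vector $P_l\nabla\Delta(a)$ has norm at most $C\varepsilon$ outside some set of at most $\delta N$ coordinates.

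**Step 3: Comparison.** For a unit vector $y$, consider $\Delta(u^1,\dots,y,\dots,u^d)$ with $y$ in position $k$. Replace $u^l$ by $m_lx^l$, one $l\ne k$ at a time. The final value is at most $\|\nabla\Delta(x)\|$ in absolute value.

Each replacement changes the value by at most $|\langle\zeta,u^l-m_lx^l\rangle|$. Here $\zeta=P_l\nabla\Delta(a)$, with $a^k=y$ and $a^j\in\{u^j,x^j\}$ otherwise. Assumption 2 gives $\|\zeta\|\le K+d\kappa$. By Step 2, the change is at most
$$
C\varepsilon+C\|u^l-m_lx^l\|_{[\delta]}\le C(Z+\|u-\hat u\|).
$$
Therefore $\|\nabla\Delta(w)\|\le C(Z+\|w-v\|)$. Since $w-\nabla S(w)=\nabla\Delta(w)/\beta$, (B.2) gives
$$
\|w-v\|\le\frac C\beta\,(Z+\|w-v\|).
$$
For $\beta\ge2C$ this yields $\|w-v\|\le Z$. The limits in Lemma B.2 do not depend on $\varphi$, and $\varepsilon$ is arbitrary. This proves (1.4).

**Step 4: Omitting part 2 of Assumption 2.** If $\|x\|_4=O(N^{-1/4})$, choose $\delta$ so that also $\|x\|_{[\delta]}\le\varepsilon$. In Step 3, replace a single $u^l$ by $0$. This uses only the bound on $M(u)$.

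If $d=3$, every block occurring in part 2 is a block of $M(u)$ or of $M(x)$, so it suffices to bound $M(x)$. Latała's theorem [9] implies $\mathbb E\|X\|\le C\mu^{1/4}\sqrt N$ for a matrix with sides at most $N$ and independent centered entries of fourth moment at most $\mu$. Split $W$ into a bounded centered part and a tail of arbitrarily small fourth moment. Apply Lemma 2.3 to the first part, and Latała's bound to the contractions of the tail with $x$. This gives $\mathbb P(\|M(x)\|>3\kappa+1)\to0$. ∎

## C Proof of Proposition 3.1

**Step 1: The noise.** Choose side lengths $s_j$ increasing sufficiently fast, and put $N_j=3s_j$. Let $B_0,B_1,\dots$ be independent symmetric variables in $\{0,\pm1\}$, with $|B_0|=1$ and $\mathbb P(B_j\ne0)=j/s_j^3$ for $j\ge1$. The entries of $W$ are independent copies of
$$
\sigma B_0+\beta\sum_{j\ge1}\sqrt{N_j}\,B_j ,
$$
where $\sigma\in(0,1)$ makes the variance one. The fourth moment is finite because $\sum_jj/s_j<\infty$.

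Take $N=N_j$ and $x^k=e_1$. Let $U$ be the tensor formed by the terms of index less than $j$. Rapid growth makes its entries at most $N^{1/4}$ in absolute value. Outside events whose probabilities are summable in $j$, the following hold:

- The terms of index greater than $j$ vanish in every entry.
- $\|U\|\le\kappa\sqrt N$, by Lemma 2.3.
- The term of index $j$ is nonzero in at least one and at most $2j$ entries.
- No two of these entries share a coordinate in any mode, and none has a coordinate equal to $1$.

After permuting coordinates and changing signs, which preserves the law of $U$,
$$
T/\beta=S_0+\frac U{\beta\sqrt N},\qquad S_0=\sum_{i=1}^Re_i^{\otimes3},\qquad2\le R\le2j+1 .
$$
On the exceptional events, choose any stationary point.

**Step 2: The stationary point.** We have $\|S_0\|=1$. The point with $v_0^k=e_1+e_2$ solves $v_0=\nabla S_0(v_0)$, and $\Phi_3(S_0,v_0)$ has eigenvalues $2$, $-1$ and $0$. Lemma B.1 gives a solution $v=v_0+O(1/\beta)$ for $T/\beta$. By (B.1),
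$$
\lambda_*=\beta/\sqrt2+O(1),\qquad\langle u_*^k,x^k\rangle=1/\sqrt2+O(1/\beta).
$$
The spectrum of $\Phi_3(T,u_*)$, and likewise that of $M(u_*)$, lies within $O(1)$ of $\{\sqrt2\beta,-\beta/\sqrt2,0\}$. Take this closed neighbourhood as $K_\nu$. For large $\beta$, parts 1–3 of Assumption 1 hold almost surely.

**Step 3: Deterministic limits.** Let $v'$ be the solution obtained with $R$ replaced by $2$ and the same $U$. In each mode, its coordinates beyond the second are exchangeable. So its squared mass on coordinates $3,\dots,2j+1$ has mean $O(j/s_j)$. By (B.2), $\|v-v'\|\to0$ in probability.

The entries of $U$ converge in $L^2$ to the full noise variable. Given $\varepsilon>0$, we can therefore couple them, for all large $j$, within $L^2$-distance $\varepsilon$ of $\varphi(\Gamma_\alpha)$, for one fixed $\varphi$ as in Section B.2. By Lemmas 2.3 and B.1, with probability tending to one, $v'$ is within $C\varepsilon$ of an $O(N^{-1/2})$-Lipschitz function of $\Gamma$.

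Since $\varepsilon$ is arbitrary, Gaussian concentration shows that $\lambda_*$ and the alignments differ from their medians by $o(1)$ in probability. Pass to a subsequence of dimensions along which these bounded medians converge. Part 4 of Assumption 1 then holds as well. ∎
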